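# The k-Traveling Repairmen Problem Has a Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the k-traveling repairmen problem, with k part of the input, in metrics of dimension s. These are metrics in which every r-separated subset of a ball of radius R has O((R/r)^s) points. For all fixed s and ε, η > 0, and any placement of depots, we give a randomized (1+ε)-approximation running in time n^{O(1)}·exp(log^{(s−1)/2+η} n). This is polynomial when s < 3, and in particular in the Euclidean plane. For every s > 3 the exponent (s−1)/2 is optimal, even with one depot, unless 3SAT on m clauses can be solved in randomized time 2^{m^{1−Ω(1)}}. The hard metrics are graph metrics rather than Euclidean ones. We do not decide whether polynomial time is possible at s = 3.

## 1. Introduction

In the *k-traveling repairmen problem*, k repairmen leave their depots at time zero and must visit a set of customers. The objective is the sum of the customers' waiting times. Fakcharoenphol, Harrelson and Rao [2007] gave the first constant-factor approximation, and measured it against what was known for one repairman.

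We ask what a large fleet costs when the geometry is simple. With a fixed number of repairmen in the plane, one can get arbitrarily close to the optimum in polynomial time. With many repairmen, an algorithm that cuts space into cells must remember how many of them cross each part of each cell boundary. We determine how much running time this requires, up to o(1) in the exponent of log n. The answer passes from polynomial to superpolynomial at dimension three.

## 2. Related Work

2.1. REPAIRMEN. For general metrics, Blum et al. [1994] gave the first constant factor for k = 1. Fakcharoenphol et al. [2007] handled any k with one depot, and Chekuri and Kumar [2004] handled many depots. Post and Swamy [2015] improved these two ratios to 7.183 and 8.497.

Sitters [2021] gave a polynomial-time approximation scheme (PTAS) for trees and the Euclidean plane, which extends to constant k. Skachkov and Dorn [2026] gave an efficient scheme for one repairman in Euclidean space of any fixed dimension. Our division of time into phases follows these two papers. We know of no published PTAS for unbounded k, even in the plane.

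2.2. THE SALESMAN AND VEHICLE ROUTING. The traveling salesman problem has a PTAS in every fixed dimension, both Euclidean [Arora 1998] and doubling [Bartal et al. 2016]. For capacitated vehicle routing with arbitrary capacity, the published geometric schemes are quasi-polynomial [Das and Mathieu 2015; Jayaprakash and Salavatipour 2022]. Sitters [2025] reached time n^{O(log log n)} in the plane by reducing to a problem of covering points with many paths. Our colored walks problem plays a similar role.

We use random hierarchies in the style of Talwar [2004], the distinction between dense and sparse balls of Bartal et al., and the relaxations of Sherali and Adams [1990]. Bounding martingale increments by uniform convexity goes back to Pisier [1975]. Our hard instances combine recursion in the style of Laakso [2000] with two competing commodities, as in Even et al. [1976].

## 3. Definitions and Summary of Results

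An instance consists of a finite metric d, a multiset of customers, and a depot for each of k repairmen. Let n be the number of customers plus k. Repairmen move at unit speed. The *latency* of a customer is the time of its first visit, and OPT is the least possible sum of latencies.

The metric has *dimension s* (with constant C₀) if, for all r ≤ R, every r-separated subset of a ball of radius R has at most C₀(R/r)^s points.

**THEOREM 3.1.** *Fix s ≥ 1, C₀ and ε, η > 0. In metrics of dimension s, with any k and any depots, a randomized algorithm finds routes of expected total latency at most (1+ε)OPT in time n^{O(1)}·exp(O(log^{(s−1)/2+η} n)).*

**THEOREM 3.2.** *There is an absolute constant ε₀ > 0 with the following property. For every s > 3 there are a constant C₀ and a deterministic reduction from 3SAT. Given a formula with m clauses, it runs in time exp(m^{2/(s−1)} log^{O(1)} m) and outputs a single-depot instance of dimension s and a number M. If the formula is satisfiable, then OPT ≤ M. Otherwise OPT ≥ (1+ε₀)M.*

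So suppose that 1 ≤ β < (s−1)/2 and that a (1+ε₀/2)-approximation runs in time exp(O(log^β n)). Then 3SAT can be solved in time exp(m^{2β/(s−1)+o(1)}), where the exponent is below one. A PTAS in every fixed dimension would put NP in subexponential time.

Both theorems come from the following observations. Let L = Θ(log n) be the number of distance scales.

(1) Describing the traffic across a cell boundary at relative resolution δ takes about δ^{1−s} numbers. Ignoring finer detail costs a δ fraction of the total length at each scale. This suggests δ ≈ 1/L.

(2) Finer detail can be predicted from coarser information. The relative prediction errors at the L scales have an essentially bounded sum of squares. Hence δ ≈ L^{−1/2} suffices.

(3) Conversely, a bundle of repairmen can carry L separate signals of amplitude L^{−1/2}, one per scale. This lets us place a copy of a formula of size about L^{(s−1)/2} at every scale.

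## 4. Technical Issues

Logarithms are binary, and n is larger than any constant we need. We write X ≲ Y for X = O(Y). In Sections 4 and 5, hidden constants may depend on all the fixed parameters. An *r-net* is a maximal r-separated set.

4.1. REDUCING LATENCY TO COLORED WALKS. An instance of the *colored walks problem* has a metric X of dimension s, with at most n points and aspect ratio n^{O(1)}, and a constant number of colors. Color c has terminals a_c, b_c, a multiplicity 1 ≤ m_c ≤ n, a set V_c ⊆ X and a budget B_c ≥ m_c·d(a_c,b_c).

A solution has m_c walks from a_c to b_c for each c. It assigns each point v either to nobody, or to a color c such that v ∈ V_c and v lies on a walk of color c. Each such choice has a given integer penalty in [0, n^{O(1)}]. A solution is *within budget* if, for each c, the walks of color c have total length at most B_c. Put

W_c = B_c + MST(V_c) + m_c·diam(X).

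**PROPOSITION 4.1.** *In the time bound of Theorem 3.1 we can find, with probability at least 1/2, a solution with two properties. Each color c has length at most B_c + εW_c, and the penalty is at most that of every solution within budget.*

**LEMMA 4.2.** *Proposition 4.1 implies Theorem 3.1.*

PROOF. *Phases.* Compute a constant-factor solution 𝒜 [Chekuri and Kumar 2004]. Let a(v) be its latencies and o(v) the optimal ones, and ignore customers with a(v) = 0. Let J = ⌈1/ε⌉, choose U uniformly in {0,…,J−1}, and put T_i = 8^{Ji+U}.

Phase i handles the customers with T_{i−1} < a(v) ≤ T_i. In it, every repairman follows a *main route* of length at most 2T_i, returns to his depot, follows 𝒜 for time T_i, and returns again. The phase starts by time 12T_{i−1}. For a fixed customer v, the expectation of T_{i−1} is at most 2a(v)/J.

Charge a customer its time on the main routes, or 5T_i if they miss it. Suppose the main routes were the optimal routes cut off at time T_i. Then v would be charged at most o(v) unless T_i < o(v) < 5T_i. That event has probability at most 1/J, and the charge is then below 5o(v).

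So fix a phase, with T = T_i and n′ customers, and let θ = 8^{−J}/J. It suffices to match the total charge of the cut-off optimal routes up to an expected additive O(θTn′).

*Bounding the diameter.* Around each point of a (T/θ)-net, draw a ball with radius uniform in [T/θ, 2T/θ]. Group the points according to which balls contain them. Give up on every customer whose T-ball meets two groups, which happens with probability O(θ). Any other customer can be reached in time T only from a depot in its own group, so we treat the groups separately. Move all points to a (θ³T/n)-net.

*Itineraries.* Divide [0,T] into slots of length Δ = θ²T, and let Z be a θ³T-net. An *itinerary* gives a starting point in Z and, for some of the slots, a triple (a,b,ℓ). Here a, b ∈ Z, the number ℓ is a multiple of θ³T, and d(a,b) ≤ ℓ ≤ 2Δ. A repairman who spends time ℓ on each triple, and moves directly between triples, must finish slot j by time jΔ + O(θT).

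Every optimal route yields an itinerary: round its first and last customer in each slot, and the length between them. There are O(1) itineraries. We try all n^{O(1)} choices, consistent with the depots, of the number of repairmen on each.

Make one color for each triple of each used itinerary. If m repairmen use the itinerary, the color has multiplicity m and budget mℓ. A customer pays j for a color of slot j, and 5/θ² if unassigned.

To define V_c we use the BudgetTree subroutine of Fakcharoenphol et al. [2007, Lemma 4.1]. It returns a rooted tree of cost O(B) with at least as many customers as any rooted tree of cost B. Let C be the number of colors. Run the subroutine ⌈C/θ⌉ times with root a_c and budget B_c on the customers within 2Δ of a_c, deleting the spanned customers each time. Let V_c be the set of spanned points.

Every round spans at least as many customers as the optimum serves with color c outside V_c. So restricting to the sets V_c loses at most θn′ customers in total. Also W_c ≲ m_cT. Proposition 4.1 therefore gives walks exceeding each budget by at most m_cθ³T. Repetition makes its failure probability at most θ.

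*Assembling routes.* Shortcut the walks of color c so that all stops are within 2Δ of a_c. Replace each walk longer than θT by a direct walk from a_c to b_c together with closed walks at a_c, each of length at most 2θT. This multiplies the total length by 1+O(θ).

Treat each itinerary slot by slot. Give longer a_c–b_c walks to repairmen with smaller current loads. Then give each closed walk to a least loaded repairman, who performs it before his a_c–b_c walk. Loads never differ by more than 2θT. Hence every repairman finishes slot j by time jΔ + O(θT). □

## 5. The Approximation Scheme

We now prove Proposition 4.1. We may assume s ≥ 2 and η < 1.

5.1. THE NET GRAPH. Scale X to have minimum distance n, and let L = ⌈log diam(X)⌉ = Θ(log n). Choose sets X = N₀ ⊇ N₁ ⊇ … ⊇ N_L, where N_i is 2^i-separated and N_L is a single point. Each point of N_i has a parent in N_{i+1} within distance 2^{i+1}.

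A *node of level i* is a pair (x,i) with x ∈ N_i. Nodes carry the metric

D((x,i),(y,j)) = d(x,y) + |2^i − 2^j|.

Let ζ be a small multiple of ε. Put arcs in both directions between each node and its parent, and between nodes of level i at distance at most 2^{i+2}/ζ. The length |e| of an arc is its D-length rounded up. Degrees are bounded, and arcs at level i have length Θ(2^i).

We *draw* a leg from v to v′ as follows. Climb from (v,0) to the highest level i with 2^i ≤ ζd(v,v′), take one arc across, and descend to (v′,0). This stretches the leg by a factor 1+O(ζ).

Let G_c be the subgraph induced by the ancestors of V_c ∪ {a_c,b_c}, and let N_i^c be its nodes of level i. Pick a point of V_c ∪ {a_c,b_c} below each of these nodes. A constant fraction of the chosen points are 2^i-separated, so

2^i |N_i^c| ≲ W_c. (1)

**LEMMA 5.1.** *We can compute capacities w_c(e) on G_c, with Σ|e|w_c(e) ≲ L⁴W_c, such that the following holds. Every solution within budget can be turned into walks in the graphs G_c that keep the same assignment, respect the capacities, and have length at most B_c + εW_c/2 in each color.*

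PROOF. Fix c. For a node u of level i, let M(u) be the sum of 2^j over its descendants (y,j) in G_c, including u. Give each arc leaving u capacity (L²+3)M(u)/2^i, plus 2m_c if a terminal lies below u. By (1), ΣM(u) ≲ L²W_c, which gives the stated bound.

Draw the solution. Let mass(u) be the total length of its arc traversals having an end within D-distance 4·2^i of u. Call u *heavy* if mass(u) > L²M(u). Each traversal counts for O(1) nodes per level. So the values M(u) of the heavy nodes sum to O(W_c/L).

Below each maximal heavy node, keep one point assigned to c, if there is one, and detach the others. Shortcut the walks so that they stop exactly once at each remaining assigned point, and draw them again. At each kept point below a maximal heavy node, insert an Euler tour of that node's subtree. The length bound holds.

A leg whose drawing passes through u has an endpoint below u and has length at least 2^i. For at most 2m_c legs this endpoint is the start or end of a walk. If u is heavy or has a heavy ancestor, there are at most two other such legs. Otherwise each such leg replaces its own subwalk of the original drawing, which contributes at least 2^i to mass(u). So there are at most L²M(u)/2^i of them. □

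5.2. RANDOM HIERARCHIES. Let κ ≥ 5 be a sufficiently large constant, and let g = ⌈3 log L⌉. For each level i and each z ∈ N_i, we independently choose a radius t_z ∈ [2·2^i, 4·2^i]. This defines a *sphere of level i*. A sphere *splits* a set that has points both inside and outside its ball. A node (x,j) is *near* the sphere if |d(x,z) − t_z| ≤ κ2^j. Ancestors of near nodes are near. Put B_z = B(z,(κ+4)2^i).

By Markov's inequality, at least half of the radii satisfy the following condition. We choose t_z uniformly among them.

(H1) For i−g ≤ j ≤ i, and for 𝒩 = N_j and each 𝒩 = N_j^c, at most O(log L)·2^{j−i}|𝒩 ∩ B_z| nodes of 𝒩 are near the sphere.

Summing over levels gives a second property.

(H2) For ρ ≥ 1, a given point is within ρ of some sphere of level at least i with probability O(ρ/2^i).

We sample a pool ℋ of n^{O(1)} such systems of spheres, called *hierarchies*. By Chernoff bounds, with high probability (H2) also holds for a uniformly random member of ℋ. From now on, "random hierarchy" has this meaning.

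A *cluster of level i* is a maximal set of points split by no sphere of level at least i. Its diameter is O(2^i). The corresponding *cell of level i* consists of the nodes of level at most i located in the cluster.

Let 𝒫_i be the partition of the nodes into the cells of level i and a singleton for each node of higher level. These singletons and the cells of level 0 are the *leaves*, and we count them as cells. The partitions form a tree of bounded degree with root 𝒫_L. Put 𝒫_i = 𝒫_L for i > L.

The next lemma makes connectivity cheap to record.

**LEMMA 5.2.** *For each hierarchy and color we can compute a set F_c of parent edges of G_c, of expected length o(W_c), such that the following holds for every cell. The ends of the arcs of G_c that enter or leave the cell lie in O(log⁴L) components of F_c.*

PROOF. For z ∈ N_i and i−g ≤ j ≤ i, the *weight* of the pair (z,j) is 2^j|N_j^c ∩ B_z|. The pair is *crowded* if its weight is at least 2^i log L. By the dimension bound, this forces λ = i−j to tend to infinity with L.

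We claim that the crowded pairs with a given λ have total weight O(λW_c). Embed X isometrically in ℓ_∞, and draw a minimum spanning tree of V_c ∪ {a_c,b_c} with straight edges. The *territory* of (z,j) is the ball of radius (κ+8)2^i about z.

Fix the residue of j modulo λ+κ, and process these levels in increasing order. An earlier crowded pair is *active* if its territory is not inside that of a crowded pair from a later completed round. Active territories cover all earlier territories. They have diameter at most 2^j, where j is the current level.

For each node counted in a current crowded pair, take the ball of radius 2^j about a vertex of the spanning tree lying below that node. The tree leaves this ball, because the pair is crowded. There are two cases.

- The active territories meeting the ball have total diameter at least 2^{j−1}. Then their total weight is Ω(2^j log L), and we charge 2^j to them.
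- Otherwise the tree has length at least 2^{j−1} inside the ball and outside all earlier territories. We charge 2^j to that length.

The balls have bounded overlap. Anything charged lies inside a current territory, so it is never charged in a later round. The total weight S of the residue class therefore satisfies S ≲ S/log L + W_c. The claim follows.

Let j(z) be one more than the largest crowded level of z, or i−g if there is none. Put into F_c the parent edge of every node of G_c that is near the sphere of z and has level below j(z).

By (H2) and (1), the levels j < i−g cost O(W_c/L²) in expectation. Any other pair (z,j) costs O(2^{j−i}) times its weight. For each z, the uncrowded terms sum to at most a constant times the term of the largest crowded level. So these pairs cost O(Σ_λ 2^{−λ}λW_c), and this is o(W_c) because only large λ occur.

Now take a cell of level i. Only O(1) of its boundary arcs have an end of level at least i. Any other boundary arc is split by a sphere z of some level i′ ≥ i. Its ends are near that sphere, so F_c joins each end to all its ancestors up to level j(z).

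If j(z) ≥ i, the end is joined to one of O(1) nodes of level i. Otherwise i′ < i+g, which leaves O(log L) spheres. Each has O(log L) levels from j(z) upward. These levels are uncrowded, so by (H1) each has O(log²L) near nodes. □

The *pins* of a cell are these components, together with the component of (a_c,0).

5.3. MEASURING DISCREPANCIES. Put p = 1 + 1/log L, and write ‖·‖ for the L^p norm of a random variable. For a random signed measure σ on the nodes with total mass zero, define

Ψ(σ) = min Σ_{u,v} D(u,v)‖F_{uv}‖.

The minimum is over random flows F with divergence σ. Then Ψ is a norm, it does not increase under conditional expectation, and it bounds the expected cost of transporting σ.

For x ∈ N_j define a function ψ_{x,j} on nodes. On a node (y,j′) with j′ < j, it is proportional to max(0, 4·2^j − d(x,y)), normalized to sum to one over x. On nodes of level at least j, it is the indicator of (x,j). Round these values to multiples of 2^{−L}, keeping the sums.

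A *test function of level j* is a nonzero product φ = ψ_{x,j}ψ_{y,j+1}. We write r_φ = 2^j. Each node lies in the support of O(1) test functions per level. The function r_φφ is O(1)-Lipschitz for D, since a node of level at least j is at distance at least 2^{j−1} from every other node. All arcs touching the support of φ lie in B(x,κ2^j), the *neighborhood* of φ.

**LEMMA 5.3.**

(a) *r_φ‖⟨σ,φ⟩‖ ≲ Ψ(σ) for every test function φ.*

(b) *Suppose σ is supported on a set of nodes of level at most i+1 and diameter O(2^i). Then Ψ(σ) ≲ Σ r_φ‖⟨σ,φ⟩‖, summed over the test functions of level at most i+1.*

(c) *If σ′ is a conditional expectation of σ, then Ψ(σ)² ≥ Ψ(σ′)² + ½(p−1)Ψ(σ−σ′)².*

PROOF. Part (a) is the Lipschitz property.

For (b), send ⟨σ,φ⟩ units from (x,j) to (y,j+1) for each φ = ψ_{x,j}ψ_{y,j+1} in the sum. This moves σ onto nodes of level min(i+2,L) at mutual distance O(2^i). At level L nothing remains, as there is only one node. Otherwise the mass at each of these nodes is a sum of the amounts just sent to it. So the masses can be cancelled within the stated bound.

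For (c) we use the inequality of Ball, Carlen and Lieb [1994]: for 1 < p ≤ 2,

½(‖U‖² + ‖V‖²) ≥ ‖(U+V)/2‖² + (p−1)‖(U−V)/2‖².

If V is a conditional expectation of U, then ‖(U+V)/2‖ ≥ ‖V‖. Hence ‖U‖² ≥ ‖V‖² + ½(p−1)‖U−V‖². Apply this to each coordinate of an optimal flow for σ, and sum using the triangle inequality in ℝ². □

5.4. THE LINEAR PROGRAM. Let ξ = η/(2s) and δ = L^{−1/2−ξ}. We describe everything for one color and drop the subscript c. The program contains all colors at once.

Let f_e be the number of traversals of arc e. For a cell Q, let σ_Q be the divergence of f restricted to the arcs with tail in Q. Put Y_{Q,φ} = ⟨σ_Q,φ⟩. The measures σ_Q add up over disjoint cells.

Let Q be a non-leaf cell of level i. Let φ have level j ≤ i+1, and suppose its neighborhood meets the cluster of Q.

- φ is *relevant* if j ≥ i, or if a sphere of level at least i splits its neighborhood.
- A relevant φ is *bad* if j < i and a sphere of level above j + log(1/δ) splits its neighborhood.
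- The other relevant functions are *tracked*.

For every other test function of level at most i+1, flow conservation makes Y_{Q,φ} a known constant. A tracked function with j < i is split by one of O(log L) spheres, of a level between i and j + log(1/δ). By (H1), Q therefore has O(δ^{1−s} log²L) tracked functions.

The *record* of Q lists the penalty of the points v with (v,0) ∈ Q. For each color it also lists:

- The total length of the traversals with tail in Q.
- The partition of its pins into components of the graph formed by F and these traversals, with a mark on each component containing a point of Q assigned to the color.
- Each tracked Y_{Q,φ}, rounded to a multiple of L^{−7}Σ w(e)|φ(tail e) − φ(head e)|, where the sum is over arcs with tail in Q.

The record of a leaf also gives its outgoing flows and its assignment exactly. Each rounded value takes O(log L) bits. So a record has n^{O(1)}·exp(O(L^{(s−1)/2+η})) possible values.

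Our *variables* are the flows f_e ∈ {0,…,⌊w(e)⌋}, the numbers Y_{Q,φ}, and the records, for all cells of all hierarchies in ℋ. For each set of at most h variables, where h is a large constant, the linear program has a joint distribution. These distributions must have consistent marginals and satisfy the following constraints.

- Conditioned on any values of fewer than h variables, flow conservation and the equations defining the Y_{Q,φ} hold in expectation.
- Records agree with the variables f_e and Y_{Q,φ} that they mention.
- The lengths and the penalty of a cell are the sums of those of its children. Its partition and marks result from gluing theirs along common pins, and every marked component retains a pin.
- The root has length at most B_c + εW_c/2 in each color, and penalty at most a given target.

The program has the size allowed by Proposition 4.1. Take the least target for which it is feasible. By Lemma 5.1, this target is at most the optimal penalty within budget.

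Fix a solution of the program. All random variables and L^p norms below refer to its local distributions. For a small set 𝒢 of variables, let σ_Q[𝒢] be σ_Q with each f_e replaced by E[f_e | 𝒢]. Hölder's inequality and Lemma 5.1 give

Σ|e|‖f_e‖ ≤ (Σ|e|w(e))^{1−1/p} (Σ|e|E f_e)^{1/p} ≲ W. (2)

5.5. PREDICTING THE UNTRACKED DETAIL. After solving the program, choose independent random hierarchies H₁,…,H_t. We attach a set 𝒢_Q of at most t records to each of their cells.

If Q is a leaf or belongs to H₁, then 𝒢_Q is just its record. Otherwise let Q have level i. Let A(Q) be the cell of level i+g in the preceding hierarchy that contains some fixed node of Q. Then 𝒢_Q consists of the record of Q together with 𝒢_{A(Q)}.

Put σ̂_Q = σ_Q[𝒢_Q] and

err(Q) = Σ_φ r_φ‖Y_{Q,φ} − E[Y_{Q,φ} | 𝒢_Q]‖.

The sum is over levels at most i+1, and leaves have error zero. Let ℰ_ν be the total error of the cells of H_ν.

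For any small set 𝒢, the φ-coefficient of σ_Q[𝒢] − E[σ̂_Q | 𝒢] is a conditional expectation of Y_{Q,φ} − E[Y_{Q,φ} | 𝒢_Q]. So Lemma 5.3(b) gives

Ψ(σ_Q[𝒢] − E[σ̂_Q | 𝒢]) ≲ err(Q). (3)

For a cell P of H_ν with an ancestor A, define the *innovation*

u(P,A) = Ψ(σ̂_P − E[σ̂_P | 𝒢_A]).

Let U_λ be the sum of u(P,A) over all i ≤ L and P ∈ 𝒫_i, where A is the ancestor of P in 𝒫_{i+λ}. The next lemma makes observation (2) precise.

**LEMMA 5.4.** *U_λ ≲ (L·W·log L·(λW + ℰ_ν))^{1/2}.*

PROOF. Let Ψ_i be the sum of Ψ(σ̂_P) over P ∈ 𝒫_i. By (2), Ψ_i ≲ W. Put a(P) = Ψ(E[σ̂_P | 𝒢_A]).

Since σ̂_A = Σ_P σ_P[𝒢_A], inequality (3) gives

Ψ_{i+λ} ≤ Σ_{P∈𝒫_i} (a(P) + O(err(P))).

By Lemma 5.3(c), u(P,A)²/Ψ(σ̂_P) ≲ log L·(Ψ(σ̂_P) − a(P)). Summing over P and i,

Σ u(P,A)²/Ψ(σ̂_P) ≲ log L·(Σ_i (Ψ_i − Ψ_{i+λ}) + O(ℰ_ν)) ≲ log L·(λW + ℰ_ν).

Now apply Cauchy–Schwarz, using Σ_i Ψ_i ≲ LW. □

**LEMMA 5.5.** *For a sufficiently large constant t, the expectation of ℰ_t is o(W).*

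PROOF. Fix H₁,…,H_ν. Call the cells of H_ν *old*, and take expectations over the *new* hierarchy H_{ν+1}. Conditional expectation is within a factor two of the best predictor in L^p. So it suffices to exhibit good predictors.

Tracked coefficients are predicted by their rounded values. Summing over L levels of cells and L levels of test functions, these contribute O(L²·L⁴W/L⁷) = O(W/L).

Next fix a level i and a test function φ of level j < i. Take a ball of radius O(2^i) about φ that contains every cluster of level i meeting its neighborhood. Suppose an old sphere of level at least i+g splits this ball. Then we predict zero, and the total error over the cells of level i is O(Σ|e|‖f_e‖), summed over the arcs touching the support of φ. This case has probability O(L^{−3}) over H_ν. By (2), it contributes O(W/L) in overall expectation.

In the remaining case, let Q be a new cell of level i for which φ is bad. Then A = A(Q) contains Q. Consider the arcs with tail in Q that touch the support of φ. Cover their tails by maximal members of the old partitions 𝒫₀,…,𝒫_j that lie inside Q, and call these the *pieces*. With Y = Y_{Q,φ}, the constraints of the program give

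Y − E[Y | 𝒢_A] = Σ_{pieces P} ⟨σ_P[𝒢_A ∪ {Y}] − σ_P[𝒢_A], φ⟩.

By Lemma 5.3(a) and two applications of (3),

r_φ‖Y − E[Y | 𝒢_A]‖ ≲ Σ_{pieces P} (u(P,A) + err(P)).

We bound the probability that an old P ∈ 𝒫_{j′} is a piece for (φ,i). First, φ must be bad, which has probability O(δ). Second, a new sphere of level at least i must split the old parent of P if j′ < j, or the neighborhood of φ if j′ = j. With λ = i−j′, the probability is therefore O(min(δ,2^{−λ})). Given P and i, there are O(λ) choices of φ.

So the bad coefficients contribute, in expectation,

O(Σ_λ λ·min(δ,2^{−λ})·(U_{λ+g} + ℰ_ν)) ≲ δ log³L·((LW(W+ℰ_ν))^{1/2} + ℰ_ν).

Let x_ν be the expectation of ℰ_ν/W. By Jensen's inequality,

x_{ν+1} ≤ L^{−ξ/2}(1+x_ν)^{1/2} + L^{−1/2}x_ν + O(1/L).

Predicting zero everywhere shows x₁ ≲ L². After O(log(1/ξ)) steps we reach x_t ≤ L^{−ξ/4}. □

The complete algorithm is as follows.

> **Algorithm 1**
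>
> 1. Sample ℋ and solve the linear program.
> 2. Choose H₁,…,H_t from ℋ.
> 3. Sample values for 𝒢_Q at the root Q of H_t. Going down the tree, sample the sets 𝒢_P of the children of each cell Q jointly, conditioned only on 𝒢_Q.
> 4. Read the flows and the assignment from the leaves.
> 5. For each color, add F_c in both directions, and add a cheapest integral flow that restores conservation.

PROOF OF PROPOSITION 4.1. The values sampled at a cell and its children have their prescribed joint distribution. A record of an earlier hierarchy may receive different values in different branches, which does no harm.

By induction, the records of H_t correctly describe the lengths, penalties and components produced by the leaves. So the penalty meets the target, and every point assigned to c is connected to a_c.

The violation of conservation after step 4 is the telescoping sum

Σ_Q (Σ_{children P} σ̂_P − σ̂_Q).

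Apply (3) with 𝒢 equal to the union of the sets attached to Q and its children. Since σ_Q[𝒢] = Σ_P σ_P[𝒢], the term of Q has norm O(err(Q) + Σ_P err(P)). By Lemmas 5.5 and 5.2, step 5 adds expected length o(W_c). By Markov's inequality, with probability 1−o(1) it adds at most εW_c/2 in every color.

Finally, Euler's theorem splits the component of a_c into m_c walks from a_c to b_c. □

## 6. The Lower Bound

We now prove Theorem 3.2. Notation is local to this section. Hidden constants are absolute, except in Lemma 6.1 and in the running time, where they may depend on s.

By the PCP theorem of Dinur [2007], a formula with m clauses can be turned in polynomial time into a 3CNF formula with m·log^{O(1)}m clauses and boundedly many occurrences of each variable. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the new clauses.

Make a *channel* for each occurrence of a variable. After adding unconstrained dummy channels, we have N channels partitioned in two ways into groups of size D. The *left* groups correspond to variables and the *right* groups to clauses. Here N and D are powers of two, and D = O(1).

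Each group has a list of 2^D *allowed patterns* in {±1}^D, possibly with repetitions. In the satisfiable case, the groups can choose allowed patterns that agree on every channel. Otherwise every choice disagrees on at least γN channels, for an absolute γ > 0.

6.1. THE CONSTRUCTION. We build a layered graph, the *core*, whose vertices are called *sites*. Edges between consecutive layers have length one. Edges within a layer are called *rungs*.

*Parameters.* Let H = log(2N), λ = 2^{1/(s−1)} and u = 2^{D+1}+1. Let c₁ ≥ 8(Du+1) be a constant power of two, and let Λ be a large constant to be chosen last. Let B be a power of two of order ΛHλ^H, and let L = B². Put

τ₀ = B, R₀ = c₁B, and for j ≥ 1, τ_j = (2N)^j, R_j = c₁Bτ_j.

Since s > 3, for large N we have τ_{j+1} ≥ 2τ_jλ^H, and R_j divides τ_{j+1}. The core has T = R_L layers.

*Cables and blocks.* A *cable* is named by a word with letters in places 0,…,L. Each letter is a pair (channel, sign), written with H binary digits, the sign being the lowest. A *j-bundle* is a maximal set of cables agreeing in all letters above j. For j ≥ 1 it consists of 2N *sub-bundles* of τ_j cables each, two *twins* for each channel. A *j-block* is a j-bundle over an aligned interval of R_j layers.

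In each layer, a cable is a row of 2B *signal* sites followed by B *spare units* of u sites each. A site is joined to the sites in the same and adjacent positions of the next layer. At times, a cable lends its last remaining spare unit to a gadget, and its row is then shorter. Every layer has the same number K of sites.

*Gadgets.* A j-block with j ≥ 1 is *live* if its cables have a spare unit not lent to a gadget of a higher block. This depends only on its interval of layers. A live block has one gadget for each left group and each right group.

The gadget borrows a unit from every cable in the 2D sub-bundles of its group. It has three consecutive parts.

- The *entry sheets*. There is one for each of these sub-bundles and each a ∈ {0,…,u−1}. It consists of τ_j parallel paths through τ_j layers, which continue site a of each borrowed unit.
- The *rotor*. It has 2Duτ_j layers, each a ring of 2Duτ_j positions. Position x is joined to positions x and x+1 of the next layer. The ring is divided into *arcs* 0,…,u−1. The entry sheets with index a feed arc a, one after another, each in the order of its cables.
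- The *exit sheets*, arranged in the same way on the other side.

Consider the exit sheet of arc a for channel c and sign σ. It feeds the sub-bundle

- (c,σ) if a = 0,
- (c,α_c) if a = 2i−1,
- (c,−α_c) if a = 2i with i ≥ 1.

Here α is the i-th allowed pattern for a left group, and the negative of that pattern for a right group. Every cable gets u paths back.

The gadgets occupy at most a 1/(2B) fraction of the layers of a block. So an average layer lies in gadgets of at most B/2 levels. By Markov's inequality, at least half of the j-blocks are live for every j.

*Rungs.* Digit i = jH+i′ of a cable name, where 0 ≤ i′ < H, has *scale* r_i = τ_jλ^{i′}. Equal positions of two cables in the same layer are joined by a rung of length r_i, where i is the highest digit in which their names differ.

For this purpose the numbering of channels varies with the layer. By default, the channels of each left group differ only in their lowest log D digits. There is a similar numbering for the right groups. By the rearrangeability of the Beneš [1965] network, we can pass from one to the other through O(H) numberings, with consecutive ones differing in a single digit position.

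After the first quarter of a live j-block we place, in order, the left gadgets, this sequence of numberings for letter j, the right gadgets, and the reverse sequence. Each numbering is in force for an *epoch* of Θ(τ_jλ^H) layers, a multiple of τ_j that is at least τ_jλ^H. Between two such epochs we insert one in which both numberings are in force, and there a rung takes the larger of its two lengths. We choose B so that all of this occupies at most R_j/Λ layers.

Sheets have rungs by the same rule, using default names. At x layers from the cables, digit i has scale (1−x/τ_j)r_i + (x/τ_j)2^i. Rotors have no rungs. Rounding the lengths up to integers does not affect the estimates below.

*Prices.* The middle half of each 0-block consists of *test layers*. Some sites have labels:

- In a test layer, site 0 of each spare unit is labeled red, and its other sites are labeled blue.
- The entry sheets of arc 0 are labeled red.
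- All other entry sheets, and the exit sheets of even arcs, are labeled blue.

A red label has price −1 and a blue label has price +1. In a test layer, signal site i ∈ {1,…,2B} has price (2i−2B−1)/(2B). All other prices are zero.

For a set A of sites, the *excess* ex(A) is its total price minus the least possible total price of a set. A red label outside A, or a blue label in A, is *violated* and contributes one. If A contains B+y signal sites of a cable in a test layer, they contribute at least y²/(2B). Equality holds when they are the lowest ones.

**LEMMA 6.1.** *The core has dimension s, with a constant depending only on s.*

PROOF. Fix 1 ≤ r ≤ R. We cover a ball of radius R by O((R/r)^s) sets of diameter O(r).

In one layer, an *r-class* is a maximal set of cables, or of paths of one sheet, that agree in all digits of scale above r. Scales grow by a factor of at least λ per digit. So an O(R)-class consists of O((R/r)^{s−1}) r-classes.

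Suppose first that the center lies in a cable. A path of length R can change only digits of scale at most 4DR. This is clear for rungs between cables. It holds in sheets, because their scales change by at most one per layer, and they attach where the lower letters have default names. It holds for rotors, because reaching one takes τ_j steps, and a rotor connects only the sub-bundles of one group.

At most one letter has digits on both sides of the threshold 4DR. Its epochs are longer than 2R, so the ball meets at most two of them, and the classes of one refine those of the other. Hence in each layer the ball meets O(1) classes of scale 4DR.

Rows have width O(B), and all scales between cables are at least B. So the cable sites of the ball in one layer are covered by O((R/r)^{s−1}) sets of diameter O(r). Using every ⌈r⌉-th layer gives the required cover of all its cable sites.

Gadgets fall into three ranges.

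- Those with τ_j ≤ r lie within O(r) of cable sites.
- Let J be the largest level with τ_J ≤ 4R. For r < τ_j ≤ 4R, the ball meets O(2^{j−J}(R/τ_j)^s) gadgets of level j. The factor 2^{j−J} comes from τ_{j+1} ≥ 2τ_jλ^H. Each gadget needs O((τ_j/r)^s) sets, and the sum over j converges.
- The ball meets O(1) gadgets with τ_j > 4R, since the ends of gadgets of levels j < j′ are at least R_j/4 layers apart. In each layer of their sheets it meets O(1) classes of scale O(R).

A center within O(R) of a cable reduces to the case just treated. Otherwise the ball lies inside one gadget with τ_j > 4R. If it misses the rotor, it lies in one sheet, in O(1) classes of scale O(R). If it meets the rotor, it spans O(R) ring positions, and in the adjacent sheets digit i has scale at least 2^{i−1} and at most 2^i + O(R). The same count applies in both cases. □

6.2. THE GAP IN THE CORE. A *traversal* is a set of K walks from the first layer to the last, each colored red or blue. Let A be the set of sites visited by red walks. Let K_R be 2B times the number of cables.

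**LEMMA 6.2.** *In the satisfiable case there is a traversal by disjoint forward paths, K_R of them red, with ex(A) ≲ KT/Λ.*

PROOF. Start with B red paths in the signal part of each cable, and one in each spare unit. In the first quarter of each 0-block, use adjacent swaps to put the spare units in their labeled order and the remaining red paths on the lowest signal sites.

In each layer, a rotor can either stand still or turn by one position. Turn its red arc to the odd arc of the pattern chosen by the satisfying assignment. The left gadget then adds one red path to each cable of one twin, and removes one from each cable of the other. The right gadget undoes this.

Make one exception, deciding from the highest level down. If the higher levels have already produced a surplus of ±B in a block, leave its rotors unturned. This returns every red path to its own cable. So the surplus y always lies in [−B,B].

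Fix a layer and choose a random cable letter by letter, from the top. The contributions of the levels to y are martingale differences. Each is nonzero in at most a 1/Λ fraction of the layers. So y² has average at most L/Λ = B²/Λ, and the same holds for its partial sums.

The signal sites therefore contribute O(KT/Λ). By Chebyshev's inequality, at most a 1/Λ fraction of the blocks of each level are exceptional. Their gadgets have O(KT/Λ) sites in total, and no other label is violated. □

For an arbitrary traversal, the *defect* of a site is the sum of three terms:

- |number of visits − 1|;
- the total length of the rung steps and backward steps at the site;
- one, if its label is violated.

Let 𝒟 be the total defect, and 𝒟_Γ the defect inside a gadget Γ. Let F(v) be the net red flow from v to the next layer. Outside the last layer, |F(v) − 1_A(v)| is at most a constant times the defect of v. The same holds for the net blue flow and 1 − 1_A(v).

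**LEMMA 6.3.** *Let Γ be a gadget of level j, and write τ = τ_j. There is an odd arc such that the net red flows in all sheets are within O(𝒟_Γ/τ) of the following values: τ in each entry sheet of arc 0, τ in each exit sheet of this odd arc, and zero in all other sheets.*

PROOF. The net flow of a color through a sheet is the same in all its layers. Average over them. Up to O(𝒟_Γ/τ), each labeled sheet carries τ units of its own color and none of the other. Within the same error, each unlabeled sheet carries between 0 and τ red units.

If 𝒟_Γ ≥ cτ² for a small constant c, there is nothing more to prove. Otherwise let x ≥ x′ be the two largest red flows through odd arcs. Then x = Ω(τ). By conservation, it suffices to show x′ ≲ 𝒟_Γ/τ.

Treat the outer end of each sheet as a single terminal. Decompose the steps of each color in Γ into paths and cycles. This yields O(τ) paths across the rotor in four families:

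- x − O(𝒟_Γ/τ) and x′ − O(𝒟_Γ/τ) red paths from arc 0 to the two odd arcs;
- Ω(τ) blue paths from outside arc 0 to each of the two even arcs that follow them.

A path may leave the rotor for a sheet and return at another position. The displacement is at most a constant times the length of this excursion. Indeed, digit i has scale at least 2^{i−1} in the half of the sheet next to the rotor, and a deeper excursion has length at least τ. The excursions have total length O(𝒟_Γ).

Replace the excursions by paths inside the rotor, and make all paths simple. If μ(v) paths now contain the rotor site v, then Σ max(μ(v)−1, 0) ≲ 𝒟_Γ.

We claim that only O(𝒟_Γ) pairs of paths meet. A ball of radius r in the rotor has Θ((r+1)²) sites, for r up to the diameter. Call the ball *heavy* if μ averages at least two on it. About each shared site take the heavy ball of largest radius. Choose disjoint balls among these greedily by radius. Their doubles cover all shared sites.

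Consider a chosen ball of radius r. If r = Ω(τ), there are only O(r) paths altogether. Otherwise the concentric ball of radius 4r+1 is not heavy, and every path meeting the double has at least 2r+1 sites in it. In both cases O(r+1) paths meet the double. So the number of meeting pairs is at most a constant times the total size of the chosen balls. Since they are heavy and disjoint, this is O(𝒟_Γ).

Now pick one path from each family. Their colors alternate around the exit ring but not around the entry ring. The rotor is embedded in a cylinder, so two of the four paths meet. There are Ω((x′ − O(𝒟_Γ/τ))τ³) such quadruples, and each meeting pair lies in O(τ²) of them. Hence x′ ≲ 𝒟_Γ/τ. □

**LEMMA 6.4.** *In the unsatisfiable case, every traversal has ex(A) + 𝒟 ≥ c₂KT, for an absolute c₂ > 0 that does not depend on Λ.*

PROOF. Lemma 6.3 assigns an allowed pattern to every gadget. In each live block, the left and right patterns disagree on at least γN channels. We count the gadgets of lower blocks as part of the sub-bundle from which they borrow.

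Define functions φ_L,…,φ₁ on sites, from the top down. *Skip* a j-block if it is not live, or if |φ_{j+1} + … + φ_L| > 2B on it. This sum is constant on the block.

In any other block, take each disagreeing channel c, with left value α_c. On the sub-bundle (c,σ), put φ_j = −σα_c in the first quarter of the block and φ_j = σα_c in the last quarter. Elsewhere put φ_j = 0.

Let φ = Σφ_j, so that |φ| ≤ 2B+1. In each layer, the φ_j are martingale differences on a random cable. So φ and its partial sums have mean square at most L = B². By Chebyshev's inequality and the bound on live blocks, at least a quarter of the blocks of each level are not skipped.

Let Φ be the sum of φ(v)F(v) over all sites in test layers. Let M₀ be T times the number of cables, so that KT = Θ(BM₀). We estimate Φ in two ways.

*Lower bound.* Take a disagreeing channel of a block that is not skipped. Consider the red flow in the twin (c,+) minus that in (c,−). From any test layer of the first quarter to any test layer of the last, this difference changes by 4τ_jα_c, up to two errors. One is O(𝒟_Γ/τ_j) for each of the channel's two gadgets. The other is the number of rung steps entering or leaving the twins, and each such step has length at least τ_j.

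A quarter has R_j/8 test layers, and R_j/τ_j = O(B). The τ_j grow geometrically, so over all levels a rung step is charged O(B) times its length. Summing over channels, blocks and levels,

Φ ≥ γLM₀/16 − O(B𝒟).

*Upper bound.* In each test layer, write the number of signal sites of a cable that lie in A as B+y. Replace the red flow by B+y on each signal part, and by one for each spare unit, whether lent or not. The function φ is constant on each layer of a gadget. So by Lemma 6.3 and the definition of defect, this changes Φ by O(B𝒟).

For each φ_j, the terms not involving y cancel between twins. By Cauchy–Schwarz,

Φ ≤ Σφy + O(B𝒟) ≤ (B²M₀)^{1/2}(2B·ex(A))^{1/2} + O(B𝒟).

Comparing the two bounds and dividing by B gives BM₀ ≲ (BM₀·ex(A))^{1/2} + 𝒟. The lemma follows. □

6.3. FROM THE CORE TO LATENCY. Colors will be arrival times: blue repairmen are the ones who make a detour first.

PROOF OF THEOREM 3.2. Let θ be a small constant power of 1/2. Put Δ = θ²T, ℓ = θ³T and P = Δ/2 − ℓ.

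There are K repairmen. Join the depot to every site of the first layer by an edge of length T. Give each core site the weight 2 − price, which lies in [1,3].

Add a *spur*. It consists of K − K_R parallel lanes of ℓ sites each in the three-dimensional integer grid, with a cross-section as close to a square as possible. Join the depot to the first site of every lane by an edge of length P. Spur sites have weight 4θ^{−6}.

Represent a weight w by 2Bw coincident customers. By Lemma 6.1 and s > 3, the instance has dimension s. Its size is (2N)^{O(L)} = exp(m^{2/(s−1)} log^{O(1)} m).

The *delay* of a site is its latency minus its distance from the depot. The weighted sum of these distances is a fixed number of order KT². So it suffices to exhibit a gap of order KT² in weighted delay.

Define Z by requiring that every set A of K_R·T core sites has a complement of weight Z + ex(A). Then Z ≤ 3KT.

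In the satisfiable case, send the red repairmen directly along their paths from Lemma 6.2. Each blue repairman first serves one lane, returns to the depot, and leaves for his path at time Δ. The weighted delay is at most Δ(Z + O(KT/Λ)).

In the unsatisfiable case, consider any routes with weighted delay at most 4ΔKT. Larger delays already give the gap. Call a repairman *blue* if he serves some spur site with delay at most θℓ, and *red* otherwise. All but θKℓ spur sites have such a delay, and one repairman serves at most (1+θ)ℓ of them. So at most K_R + 2θK repairmen are red.

Along a route, elapsed time minus distance from the depot never decreases. Cut each route just before this quantity exceeds θT. Keep its part in the core and extend it forward to the last layer, using any forward path if that part is empty.

This gives a traversal whose walks have length at most (1+θ)T. They miss at most 4θKT sites, since every missed site has delay above θT. Hence 𝒟 ≤ O(θKT) + ex(A). By Lemma 6.4, ex(A) ≥ (c₂/2 − O(θ))KT.

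We also have |A| ≤ K_R·T + O(θKT). Every core site outside A is served by a blue repairman or after a cut, so its delay is at least 2P = (1−2θ)Δ. The weighted delay is therefore at least

Δ(Z + (c₂/2 − O(θ))KT).

Choose θ small and Λ large in terms of c₂. The two cases then differ by Ω(θ²KT²), which is a fixed fraction of the total latency. □
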